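\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Fast Rates for Tensor Completion via Integer Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kudva, Dai, Aswani, and Chen complete a low-rank tensor using an integer optimization oracle over rank-1 sign tensors. For fixed rank, and under a regularity condition, their mean squared error is $O(\sqrt{\rho/n})$, where $n$ is the number of samples and $\rho$ is the sum of the dimensions. We show that the same oracle suffices for the minimax rate $\rho/n$, which their estimator does not attain. For a bounded tensor of fixed order $p$ and rank $k$, sampled from an unknown product distribution, our algorithm has error $O(k^{p-1}\rho/n)$. There is no logarithmic factor, and no regularity or incoherence condition. The algorithm converges linearly, with a contraction factor that does not depend on the dimensions, and makes $k^{p-1}\operatorname{polylog}(k,n/\rho)$ approximate oracle calls. For arbitrary sampling distributions, exact oracle calls give the rate $\rho/n$ at fixed rank, up to a power of $\log(n/\rho)$.
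\end{abstract}

\section{Introduction}

Let $\psi\in\R^{r_1\times\cdots\times r_p}$ be a tensor of order $p\ge2$. Its entries $\psi_x$ are indexed by $x\in\mathcal R=[r_1]\times\cdots\times[r_p]$, where $[r]=\{1,\dots,r\}$. Put $\rho=\sum_ir_i$ and $\pi=\prod_ir_i$. In \emph{tensor completion} one estimates all $\pi$ entries from $n$ noisy observations at random positions.

A tensor of \textsc{cp} rank $k$ has at most $k\rho$ parameters, so the natural target for the mean squared error is $k\rho/n$. For $p\ge3$, polynomial-time methods are not expected to succeed when $n$ is proportional to $\rho$ \cite{BM}. One can instead confine the hard part of the computation to a single subproblem that integer optimization solvers handle well, namely linear optimization over rank-1 tensors with entries $\pm1$. This paper asks how accurate an algorithm built on that subproblem can be, and how many times it must be solved.

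\subsection{Related Work}

Our starting point is Chen et al.\ \cite{CKDAC}, who extend the nonnegative case of Bugg et al.\ \cite{BCA}. They solve least squares over a multiple of the convex hull of the rank-1 sign tensors, using Blended Conditional Gradients \cite{BPTW} and a weak separation oracle. Suppose that $\psi$ has rank $k$ and entries bounded by $\mu$, that the observations are bounded by $b$, and that the terms of some \textsc{cp} decomposition have entries no larger than the largest entry of $\psi$. The last requirement is their \emph{regularity condition}. Their bound on the mean squared error is then of order
\begin{equation}\label{eq:old}
(k\mu+b)^2\sqrt{\rho/n}
\end{equation}
for every sampling distribution, unless $n$ is exponential in $\rho$. Their iteration converges linearly, but the contraction factor depends on the geometry of the polytope and is not quantified.

The same norm was introduced earlier by Ghadermarzy et al.\ \cite{GPY}. They obtained error of order $k^{3(p-1)/2}\sqrt{\rho/n}$ without the regularity condition, and Harris et al.\ \cite{HLRZ} lowered the exponent of $k$ to $(3p-5)/2$. All of these bounds decay like $n^{-1/2}$.

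Bounds that decay like $n^{-1}$ have come from two other kinds of methods. Polynomial-time methods \cite{XYZ,CLPC,FR} need about $r^{p/2}$ samples for a tensor of side $r$, along with conditions such as incoherence or orthogonality. Exhaustive methods avoid this sample requirement. In particular, for sparse Bernoulli and Poisson tensors, Zhou and Zhu \cite{ZZ} attain the minimax risk, with linear dependence on the \textsc{cp} rank, by fitting truncated rank-1 test tensors from an exponentially large net. Our contribution is to reach the $n^{-1}$ rate with few calls to the oracle of \cite{CKDAC}.

Several of our tools have precedents. Yuan and Zhang \cite{YZ} use rank-1 atoms whose factors are bounded in both $\ell_2$ and $\ell_\infty$, for exact recovery of incoherent tensors. Greedy approximation with a cut oracle goes back to Frieze and Kannan \cite{FK}, and its combination with clipping appears in \cite{TTV}. Rank-1 matching pursuit for tensors is studied in \cite{YMS}. We credit other ingredients where they are used.

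\subsection{Contribution}

Our main result is Theorem~\ref{thm:main}. Let the positions be drawn from an unknown product distribution, such as the uniform one, and let the oracle have any fixed accuracy. For every bounded tensor of rank $k$, our algorithm has mean squared error
\begin{equation}\label{eq:new}
O_p\big(b^2k^{p-1}\rho/n\big)
\end{equation}
after $k^{p-1}\operatorname{polylog}(k,n/\rho)$ oracle calls. Each call has the same dimensions as $\psi$, and so has $\rho$ binary variables. Error $\varepsilon$ thus requires $O_p(k^{p-1}\rho/\varepsilon)$ samples, compared with $O(k^4\rho/\varepsilon^2)$ in \cite{CKDAC} and $O_p(k^{3p-5}\rho/\varepsilon^2)$ in \cite{HLRZ}. The theorem also covers tensors that are only approximately of low rank.

The rate \eqref{eq:new} is minimax optimal for fixed $k$ and $p$. Its proof uses only that $p-1$ of the unfoldings have rank at most $k$. Over this larger class, the factor $k^{p-1}$ is also optimal when the remaining mode is the longest (Proposition~\ref{prop:minimax}). A new estimator is necessary: on a certain rank-1 tensor, the estimator of \cite{CKDAC} has asymptotic error of order at least $\pi/n$, however it is tuned (Proposition~\ref{prop:slow}).

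Theorem~\ref{thm:any} treats arbitrary sampling distributions, which is the full setting of \eqref{eq:old}. Using exact oracle calls, it gives error $O_{k,p}((\rho/n)\log^{2p-1}(2n/\rho))$, again without the regularity condition.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:norm} introduces a localized gauge norm and relates it to rank, and Section~\ref{sec:complexity} bounds its computational and stochastic complexity. Section~\ref{sec:alg} presents the algorithms, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Going from Slow to Fast Rates}

Sampling noise has correlation about $\eta=\sqrt{\rho/n}$ with the best rank-1 sign tensor. Now suppose that the current error is the indicator of a box of probability $\eta$. Its correlation with every sign tensor is at most $\eta$, so it is hidden by the noise, although its mean square is as large as $\eta$. To bring the mean square down to $\eta^2$, we must test against rank-1 tensors that live on boxes of probability as small as $\eta^2$.

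This creates three tasks. First, we show that a bounded tensor of nearly low rank correlates with one of these localized tests, with no logarithmic loss. We do so through a Cholesky factorization with the slices sorted by norm. Second, we find a good test although the oracle returns only sign tensors. A sparse random change of variables in each mode achieves this. Third, we keep the error both bounded and nearly of low rank during the iteration, by combining clipping with a small step towards a truncated singular value decomposition.

\section{Preliminaries}\label{sec:prelim}

A rank-1 tensor is a product $u_1\otimes\cdots\otimes u_p$, possibly zero. We write $\ip{\cdot}{\cdot}$, $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ for the usual inner product, the Frobenius norm, and the largest absolute entry. For a distribution $Q$ on $\mathcal R$, let $\ip{f}{g}_Q=\sum_xQ_xf_xg_x$ and $\|f\|_Q^2=\ip{f}{f}_Q$, and likewise for vectors. The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.

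The data $(x\langle j\rangle,y\langle j\rangle)$, $j\in[n]$, are independent copies of a pair $(x,y)$ with
\begin{equation}\label{eq:model}
x\sim P,\qquad \E(y\mid x)=\psi_x,\qquad |y|\le b,\qquad \|\psi\|_{\max}\le b.
\end{equation}
The error of an estimate $\widehat\psi$ is its excess prediction risk on a fresh pair,
\[
\|\widehat\psi-\psi\|_P^2=\E(y-\widehat\psi_x)^2-\E(y-\psi_x)^2.
\]

The unfolding $f_{(i)}$ is the matrix whose $r_i$ rows are the slices of $f$ in mode $i$. For a product distribution $Q=Q_1\otimes\cdots\otimes Q_p$, define
\[
\tau_k^Q(f)=\max_{i<p}\ \min\{\|f-g\|_Q:\rank g_{(i)}\le k\}.
\]
This vanishes if $f$ has \textsc{cp} rank at most $k$. Entrywise multiplication by $\sqrt Q$ only rescales the rows and columns of an unfolding. By the Eckart--Young theorem, the inner minimum therefore equals $(\sum_{j>k}\sigma_j^2)^{1/2}$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $(\sqrt Qf)_{(i)}$.

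Let $\mathcal S_1=\{\theta_1\otimes\cdots\otimes\theta_p:\theta_i\in\{-1,1\}^{r_i}\}$, and let $\|\cdot\|_\pm$ be the norm with unit ball $\conv(\mathcal S_1)$. The estimator of \cite{CKDAC} solves
\begin{equation}\label{eq:ls}
\min\Big\{\textstyle\sum_{j=1}^n(y\langle j\rangle-f_{x\langle j\rangle})^2:\ \|f\|_\pm\le\lambda\Big\}.
\end{equation}
Its subproblem, which \cite{CKDAC} writes as an integer linear program with $\rho$ binary variables, is
\begin{equation}\label{eq:ip}
\max\{\ip{c}{\varphi}:\varphi\in\mathcal S_1\}.
\end{equation}
A \emph{weak separation oracle} of accuracy $K\ge1$ receives $c$ and $\Phi>0$. It either returns $\varphi\in\mathcal S_1$ with $\ip{c}{\varphi}\ge\Phi/K$, or correctly reports that \eqref{eq:ip} is at most $\Phi$. This is the oracle of \cite{CKDAC} with base point $0$ and objective $-c$. Outside the oracle we use real arithmetic and matrix singular value decompositions.

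\section{Localized Gauge Norm for Tensors}\label{sec:norm}

Fix $\eta\in(0,1)$ and a product distribution $Q$ with positive entries.

\subsection{Defining the Norm}

Put
\[
\omega(a)=\|a\|_Q+\eta\|a\|_{\max},\qquad \mathcal A=\{a:\ a\text{ is rank-1 and }\omega(a)\le1\}.
\]
The set $\mathcal A$ is compact and symmetric, and it spans all tensors. Hence $\conv(\mathcal A)$ is the unit ball of a norm $\|\cdot\|_\eta$. Its dual norm is
\[
\|g\|_\circ=\max_{a\in\mathcal A}\ip{g}{a}_Q\le\|g\|_Q.
\]
Only the product of the $\ell_\infty$ norms of the factors is constrained. An atom can therefore be concentrated in any mode, or in several modes at once.

\subsection{Relation between the Norm and Tensor Rank}

We first approximate a tensor by combinations of its own slices, with coefficients controlled in $\ell_2$ and $\ell_\infty$ simultaneously. Up to normalization, each slice is fitted by ridge regression on the larger slices. This draws on squared-norm row sampling \cite{FKV} and online ridge leverage scores \cite{CMP}.

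\begin{proposition}\label{prop:chol}
Let $h\ne0$ be a tensor, $i<p$, and $D>0$. There is an $r_i\times r_i$ matrix $T$, with columns $t_l$ and operator norm at most $2$ with respect to $\|\cdot\|_{Q_i}$, such that
\begin{equation}\label{eq:cols}
\sum_l\|t_l\|_{\max}\le D,\qquad \sum_l\frac{\|t_l\|_{Q_i}^2}{Q_i(l)}\le D.
\end{equation}
Moreover, with $T$ acting on mode $i$, we have for every $m\ge1$
\begin{equation}\label{eq:ridge}
\|h-Th\|_Q^2\le\frac mD\|h\|_Q^2+\tau_m^Q(h)^2.
\end{equation}
\end{proposition}

\begin{proof}
Write $q=Q_i$ and $\nu=\|h\|_Q^2/D$. Let $V=\nu^{-1/2}(\sqrt Qh)_{(i)}$ have rows $v_j$, so that $\sum_j\|v_j\|_2^2=D$. Order the indices so that $\|v_j\|_2^2/q_j$ is nonincreasing. Let $I+VV^\top=LL^\top$ be the Cholesky factorization, and put
\[
W=L^{-1},\qquad T=\diag(q)^{-1/2}(I-W)\diag(q)^{1/2}.
\]
Both matrices are lower triangular. Since $W^\top W=(I+VV^\top)^{-1}$, the matrix $W$ is a contraction. This gives the bound on the operator norm of $T$. If $\sigma_j$ are the singular values of $(\sqrt Qh)_{(i)}$, then
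\[
\|h-Th\|_Q^2=\nu\|WV\|_F^2=\sum_j\frac{\nu\sigma_j^2}{\nu+\sigma_j^2}\le\nu m+\sum_{j>m}\sigma_j^2,
\]
which proves \eqref{eq:ridge}.

We have $0<W_{jj}=1/L_{jj}\le1$ and $L_{jj}^2\le1+\|v_j\|_2^2$. Hence $0\le1-W_{jj}\le\|v_j\|_2^2/2$. The rows of $W$ have norm at most one, so
\[
\sum_l\frac{\|t_l\|_q^2}{q_l}=\|I-W\|_F^2\le\sum_j2(1-W_{jj})\le D.
\]

It remains to bound the entries of $T$. Let $w_j$ be row $j$ of $WV$. Because $W(I+VV^\top)=L^\top$ is upper triangular, $W_{jl}=-\ip{w_j}{v_l}$ for $l<j$. Taking the inner product of $w_j=\sum_{l\le j}W_{jl}v_l$ with $w_j$ gives
\[
\|w_j\|_2^2=W_{jj}\ip{w_j}{v_j}-\sum_{l<j}W_{jl}^2\le\|w_j\|_2\|v_j\|_2.
\]
Thus $\|w_j\|_2\le\|v_j\|_2$, and $|(I-W)_{jl}|\le\|v_j\|_2\|v_l\|_2$ for all $l\le j$. By the ordering,
\[
|T_{jl}|\le\sqrt{q_l/q_j}\,\|v_j\|_2\|v_l\|_2\le\|v_l\|_2^2\qquad(l\le j).
\]
So $\|t_l\|_{\max}\le\|v_l\|_2^2$, and summing over $l$ completes \eqref{eq:cols}.
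\end{proof}

It follows that a bounded tensor of nearly low rank is small whenever its dual norm is small.

\begin{proposition}\label{prop:inverse}
Let $m\ge1$ and $N=(4^{p+1}m)^{p-1}$. Every tensor $h$ with $\|h\|_{\max}\le2$ satisfies
\[
\|h\|_Q^2\le8N\|h\|_\circ^2+4N\eta^2+4^p\tau_m^Q(h)^2.
\]
\end{proposition}

\begin{proof}
Assume $h\ne0$ and write $\tau=\tau_m^Q(h)$. For each $i<p$, apply Proposition~\ref{prop:chol} to $h$ with $D=4^{p+1}m$, obtaining $T_i$ with columns $t^{(i)}_l$. Put $h'=T_1\cdots T_{p-1}h$. The identity $I-T_1\cdots T_{p-1}=\sum_{i<p}T_1\cdots T_{i-1}(I-T_i)$ gives
\[
\|h-h'\|_Q\le\sum_{i<p}2^{i-1}\big(2^{-p-1}\|h\|_Q+\tau\big)\le\tfrac14\|h\|_Q+2^{p-1}\tau.
\]

For $z\in[r_1]\times\cdots\times[r_{p-1}]$, let $h_z\in\R^{r_p}$ be the corresponding fiber of $h$, and let $q_z=\prod_{i<p}Q_i(z_i)$. Then
\[
h'=\sum_za_z,\qquad a_z=t^{(1)}_{z_1}\otimes\cdots\otimes t^{(p-1)}_{z_{p-1}}\otimes h_z.
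\]
By \eqref{eq:cols}, $\sum_z\|a_z\|_{\max}\le2N$. By \eqref{eq:cols} and Cauchy--Schwarz,
\[
\sum_z\|a_z\|_Q\le\Big(\sum_z\prod_{i<p}\frac{\|t^{(i)}_{z_i}\|_{Q_i}^2}{Q_i(z_i)}\Big)^{1/2}\Big(\sum_zq_z\|h_z\|_{Q_p}^2\Big)^{1/2}\le\sqrt N\|h\|_Q.
\]
Hence $\|h'\|_\eta\le\sqrt N\|h\|_Q+2\eta N$. Finally,
\begin{align*}
\|h\|_Q^2&=\ip{h}{h'}_Q+\ip{h}{h-h'}_Q\\
&\le\|h\|_\circ\big(\sqrt N\|h\|_Q+2\eta N\big)+\tfrac14\|h\|_Q^2+2^{p-1}\tau\|h\|_Q\\
&\le2N\|h\|_\circ^2+N\eta^2+\tfrac34\|h\|_Q^2+4^{p-1}\tau^2,
\end{align*}
and rearranging proves the claim.
\end{proof}

\section{Complexity Analysis of the Norm}\label{sec:complexity}

\subsection{Computational Complexity}

The oracle optimizes over a cube in each mode, whereas the factors of our atoms lie in the intersection of a cube and an ellipsoid. The next result replaces this intersection by a random linear image of a cube of the same dimension. It is in the spirit of Kashin's theorem \cite{Kashin} and of moment estimates for sums of sparse independent variables \cite{JS}.

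\begin{proposition}\label{prop:cube}
Let $q$ be a positive probability vector on $[r]$, let $M>0$, and let $\mathcal U=\{u:\|u\|_q\le1,\ \|u\|_{\max}\le M\}$. There is an explicit random $r\times r$ matrix $F$, whose law depends only on $q$ and $M$, with the following property. For each linear functional $\phi$, with probability at least $1/30$,
\[
F\{-1,1\}^r\subseteq5\,\mathcal U\qquad\text{and}\qquad\max_{\theta\in\{-1,1\}^r}\phi(F\theta)\ge\tfrac1{10}\max_{u\in\mathcal U}\phi(u).
\]
\end{proposition}

\begin{proof}
Put $m_j=\min(1,M\sqrt{q_j})$. In the coordinates $z_j=\sqrt{q_j}u_j$, the set $\mathcal U$ becomes
\[
\mathcal Z=\{z:\|z\|_2\le1,\ |z_j|\le m_j\text{ for all }j\},
\]
and $\phi$ becomes $\ip{c}{\cdot}$ for some $c$. Let $d_j=\lceil rm_j^2\rceil\in[r]$. Form a matrix $G$ with independent rows, where row $j$ has $d_j$ nonzero entries in a uniformly random set of positions. These entries equal $\pm m_j/d_j$, with independent uniform signs. Set $F=\diag(q)^{-1/2}G$, and define
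\[
S=\max_{z\in\mathcal Z}\ip{c}{z},\qquad Y=\max_\theta\ip{c}{G\theta}=\|G^\top c\|_1,\qquad\Lambda=\max\big(1,\max_\theta\|G\theta\|_2\big).
\]
Since $|(G\theta)_j|\le m_j$, we have $G\theta\in\Lambda\mathcal Z$ and $Y\le\Lambda S$. It suffices to show that the event $\{Y\ge S/10,\ \Lambda\le5\}$ has probability at least $1/30$.

\emph{Tail of $\Lambda$.} For fixed $\theta$, the coordinates of $G\theta$ are independent Rademacher sums with variances $m_j^2/d_j\le1/r$. Hence $\E\exp(r(G\theta)_j^2/4)\le\sqrt2$. Markov's inequality and a union bound over $\theta$ give, for $t\ge5$,
\[
\Pr(\Lambda>t)\le\big(2^{3/2}e^{-t^2/4}\big)^r\le2^{3/2}e^{-t^2/4}.
\]
Integrating, $\E[\Lambda\mathbf 1_{\{\Lambda>5\}}]\le(5+\frac25)2^{3/2}e^{-25/4}<0.03$. The tail bound also settles the case $S=0$.

\emph{Mean of $Y$.} The variables $X_j=rG_{j1}$ are independent and symmetric, with variances $v_j=rm_j^2/d_j$, and $\E Y=\E|\sum_jc_jX_j|$. Let $z\in\mathcal Z$ attain $S$, with $c_jz_j\ge0$ for all $j$. Put $w_j=z_j/(\sqrt2v_j)$. Then $|w_jX_j|\le1/\sqrt2$, and
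\[
\sum_j\E(w_jX_j)^2=\sum_j\frac{z_j^2}{2v_j}\le\frac12\sum_jz_j^2\Big(1+\frac1{rm_j^2}\Big)\le1.
\]
By independence and symmetry,
\[
\E\Big[X_j\sin\Big(\sum_lw_lX_l\Big)\Big]=\E[X_j\sin(w_jX_j)]\prod_{l\ne j}\E\cos(w_lX_l).
\]
The product is at least $1-\frac12\sum_l\E(w_lX_l)^2\ge\frac12$. Since $\sin(t)/t\ge0.9$ for $0<|t|\le1/\sqrt2$, the first factor has the sign of $z_j$ and magnitude at least $0.9|z_j|/\sqrt2$. Therefore
\[
\E Y\ge\E\Big[\Big(\sum_jc_jX_j\Big)\sin\Big(\sum_lw_lX_l\Big)\Big]\ge0.3\,S.
\]

Combining the two estimates with $Y\le\Lambda S$ yields
\[
0.3\,S\le0.1\,S+5S\Pr(Y\ge S/10,\ \Lambda\le5)+0.03\,S.
\]
So the probability is at least $0.034>1/30$.
\end{proof}

\begin{proposition}[Reduction to the sign oracle]\label{prop:search}
Let $\kappa=2\cdot100^pK$ and $\delta'\in(0,1/2)$. There is a randomized procedure that, given a tensor $g$, makes at most $C_p\log^p(2/\eta)\log(1/\delta')$ weak separation calls and returns some $a\in\mathcal A$. If $\|g\|_\circ\le3$, then with probability at least $1-\delta'$,
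\begin{equation}\label{eq:search}
\|g\|_\circ\le\max\{\eta,\ \kappa\ip{g}{a}_Q\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $J=\lceil\log_2(1/\eta)\rceil$. A \emph{profile} is a positive vector $(M_1,\dots,M_p)$ with $M_i\in\{1,2,4,\dots,2^J\}$ for $i<p$ and $\prod_iM_i=2^{p-1}/\eta$. For each of the $(J+1)^{p-1}$ profiles, run $\lceil30^p\log(1/\delta')\rceil$ independent trials of the following kind.

Draw independent matrices $F_i$ from Proposition~\ref{prop:cube}, with parameters $Q_i$ and $M_i$. Let $F=F_1\otimes\cdots\otimes F_p$, and define $c$ by $\ip{c}{\varphi}=\ip{g}{F\varphi}_Q$. Call the oracle on $c$ with $\Phi=10^{-p}2^j\eta$, for each $j=0,\dots,J+1$. Every returned $\varphi$ gives a candidate $F\varphi/\omega(F\varphi)\in\mathcal A$. After all trials, output the candidate with the largest inner product with $g$, or $0$ if there is none.

Let $v=\|g\|_\circ$, and assume $\eta<v\le3$, since \eqref{eq:search} is trivial for $v\le\eta$. We claim that for some profile there are vectors $u_i$ with
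\begin{equation}\label{eq:witness}
\|u_i\|_{Q_i}\le1,\qquad\|u_i\|_{\max}\le M_i,\qquad\ip{g}{u_1\otimes\cdots\otimes u_p}_Q\ge v.
\end{equation}
Rescale a maximizing atom so that $\|u_i\|_{Q_i}=1$ for all $i$. Then $\|u_i\|_{\max}\ge1$, and the inner product with $g$ is $v(1+\eta U)$, where $U=\prod_i\|u_i\|_{\max}$. If $U\le1/\eta$, choose numbers $M_i'\ge\|u_i\|_{\max}$ with product $1/\eta$. Otherwise choose $M_i'\in[1,\|u_i\|_{\max}]$ with product $1/\eta$, and multiply $u_i$ by $M_i'/\|u_i\|_{\max}$. This divides the inner product by $\eta U$, leaving it at least $v$. In both cases, rounding $M_i'$ up to a power of two for $i<p$ gives a profile with $M_p\ge M_p'$. This proves \eqref{eq:witness}.

Consider a trial for this profile, and reveal $F_1,\dots,F_p$ in order. At step $i$, apply Proposition~\ref{prop:cube} to the functional
\[
u\mapsto\ip{g}{F_1\theta_1\otimes\cdots\otimes F_{i-1}\theta_{i-1}\otimes u\otimes u_{i+1}\otimes\cdots\otimes u_p}_Q,
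\]
and choose a maximizing sign vector $\theta_i$. This functional does not depend on $F_i$. Hence all $p$ steps succeed with probability at least $30^{-p}$. In that case \eqref{eq:ip} is at least $10^{-p}v$, and $\omega(F\varphi)\le5^p(1+2^{p-1})\le10^p$ for every $\varphi\in\mathcal S_1$.

One of the values of $j$ satisfies $v/2\le2^j\eta<v$. For this value the oracle must return a tensor $\varphi$, with $\ip{c}{\varphi}\ge10^{-p}v/(2K)$. The resulting candidate has inner product at least $v/\kappa$ with $g$. The probability that all trials for this profile fail is at most $\delta'$.
\end{proof}

\subsection{Stochastic Complexity}

We now choose $Q$ and $\eta$. Let $\widehat P_i$ be the empirical distribution of the $i$th coordinate of the sampled positions. For $\delta\in(0,1/2)$, set
\begin{equation}\label{eq:data}
\begin{gathered}
Q_i(l)=\frac{n\widehat P_i(l)+1}{n+r_i},\qquad Z_x=\frac1{nQ_x}\sum_{j:\,x\langle j\rangle=x}y\langle j\rangle,\\
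\xi=3\rho+\log(8/\delta),\qquad\zeta=4^p\sqrt{2\xi/n},\qquad\eta=7p\zeta.
\end{gathered}
\end{equation}
Thus $\ip{Z}{a}_Q=\frac1n\sum_jy\langle j\rangle a_{x\langle j\rangle}$. As in \cite{KLT}, the responses enter the algorithm only through this linear functional.

\begin{proposition}\label{prop:noise}
Suppose that $P$ is a product distribution, $b=1$, and $\eta<1$. With probability at least $1-\delta/2$,
\[
H:=\|\sqrt P-\sqrt Q\|_F\le\eta/2\qquad\text{and}\qquad\|Z-\psi\|_\circ\le\eta.
\]
\end{proposition}

\begin{proof}
\emph{A uniform deviation bound.} We first show that, with probability at least $1-\delta/2$, every rank-1 tensor $a$ satisfies
\begin{equation}\label{eq:bern}
\Big|\frac1n\sum_jy\langle j\rangle a_{x\langle j\rangle}-\E(ya_x)\Big|\le\zeta\|a\|_P+\zeta^2\|a\|_{\max},
\end{equation}
and that the same holds with all responses replaced by $1$. For this step we may take all vectors to vanish outside the supports of the $P_i$.

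Let $\mathcal N_i$ consist of the vectors with entries in $\{0,\pm1\}$, together with those with entries $\pm\sqrt{d_l/P_i(l)}$, where the $d_l$ are nonnegative integers with sum at most $2r_i$. Then
\[
|\mathcal N_i|\le3^{r_i}+2^{r_i}\binom{3r_i}{r_i}\le19^{r_i}\le e^{3r_i}.
\]
Given $u\ne0$, put $t=\|u\|_{P_i}$, $d_l=\lceil r_iP_i(l)u_l^2/t^2\rceil$, and $m_l=t\sqrt{d_l/(r_iP_i(l))}$. Then $\sum_ld_l\le2r_i$, $|u_l|\le m_l$, and $\|m\|_{P_i}\le\sqrt2t$. Split $u$ into its parts on $E=\{l:m_l>\|u\|_{\max}\}$ and on the complement of $E$. The first part lies in the box with half-sides $\|u\|_{\max}\mathbf 1_E$, and the second in the box with half-sides $m\mathbf 1_{E^c}$. Each vertex of either box is a multiple of an element of $\mathcal N_i$. It has $P_i$-norm at most $\sqrt2t$ and entries bounded by $\|u\|_{\max}$.

Taking tensor products, every rank-1 tensor $a$ is a sum of $2^p$ convex combinations of tensors $w$ with $\|w\|_P\le2^{p/2}\|a\|_P$ and $\|w\|_{\max}\le\|a\|_{\max}$. Each such $w$ is a multiple of one of at most $e^{3\rho}$ fixed tensors. For a fixed $w$, Bernstein's inequality bounds the deviation in \eqref{eq:bern} by
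\[
\sqrt{2\xi/n}\,\|w\|_P+(2\xi/n)\|w\|_{\max},
\]
except with probability $2e^{-\xi}$. A union bound over the fixed tensors and both kinds of responses has failure probability at most $4e^{3\rho-\xi}=\delta/2$. This proves \eqref{eq:bern}.

\emph{The marginals.} Apply the version with responses $1$ to $a_x=u_{x_i}$, where $u=(\widehat P_i-P_i)/(\widehat P_i+P_i)$ entrywise and $0/0=0$. The quantity
\[
\Delta=\sum_l\frac{(\widehat P_i(l)-P_i(l))^2}{\widehat P_i(l)+P_i(l)}
\]
then satisfies $\Delta\le\zeta\sqrt\Delta+\zeta^2$. Hence $\|\widehat P_i^{1/2}-P_i^{1/2}\|_2\le\sqrt\Delta\le2\zeta$. Also
\[
\|Q_i^{1/2}-\widehat P_i^{1/2}\|_2^2\le\|Q_i-\widehat P_i\|_1\le2r_i/n\le\zeta^2.
\]
The tensors $\sqrt P$ and $\sqrt Q$ are products of unit vectors. Replacing one factor at a time gives $H\le3p\zeta\le\eta/2$.

\emph{Change of distribution.} For every tensor $a$,
\begin{equation}\label{eq:change}
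\|a\|_P\le\|a\|_Q+H\|a\|_{\max}.
\end{equation}
Writing $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ also gives $|\ip{\psi}{a}_P-\ip{\psi}{a}_Q|\le H(\|a\|_P+\|a\|_Q)$. Together with \eqref{eq:bern}, these show that every rank-1 tensor $a$ satisfies
\[
|\ip{Z-\psi}{a}_Q|\le(\zeta+2H)\|a\|_Q+(\zeta^2+\zeta H+H^2)\|a\|_{\max}\le\eta\,\omega(a).\qedhere
\]
\end{proof}

\section{Algorithm for Tensor Completion}\label{sec:alg}

\subsection{Numerical Algorithm}

The algorithm receives the data and the numbers $k,b,K,\delta$. Its parameters are
\[
\beta=2^{-2p-3},\qquad s=\frac{144k}{\beta^2},\qquad N=\big(4^{p+1}(s+k)\big)^{p-1},\qquad\gamma=\frac{4^p}{8N\kappa^2}.
\]
Note that $\gamma\le1/2$ and $1/(\beta\gamma)\le C_pK^2k^{p-1}$. Let $\clip$ denote entrywise projection onto $[-1,1]$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Divide the responses by $b$, and compute $Q,Z,\eta$ from \eqref{eq:data}. If $\eta\ge1$, return $0$.
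\item Set $f^0=0$ and $t^*=\lceil2\log(1/\eta)/(\beta\gamma)\rceil$. For $t=0,\dots,t^*-1$:
\begin{enumerate}
\item Apply Proposition~\ref{prop:search} to $g=Z-f^t$ with $\delta'=\delta/(2t^*)$, obtaining $a\in\mathcal A$. Set $\alpha=\max\{0,\ip{g}{a}_Q-\eta\}$.
\item Choose a mode $i<p$ attaining the maximum in $\tau_s^Q(f^t)$. Define $\bar f$ by letting $(\sqrt Q\bar f)_{(i)}$ be the singular value decomposition of $(\sqrt Qf^t)_{(i)}$ truncated to rank $s$.
\item Set $f^{t+1}=\clip\big((1-\gamma)(f^t+\alpha a)+\gamma\bar f\big)$.
\end{enumerate}
\item Return $\widehat\psi=bf^{t^*}$.
\end{enumerate}

Step (a) makes progress when the iterate is nearly of low rank, and step (b) makes progress when it is not. To prove the second assertion, we use that truncation to a rank well above $k$ is almost nonexpansive. This principle is familiar from iterative hard thresholding \cite{JTK,SL}. We need a version that retains the gain from the discarded part.

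\begin{proposition}\label{prop:trunc}
Let $\Psi$ be a matrix within Frobenius distance $\tau$ of a matrix of rank at most $k$. Let $X_s$ be a rank-$s$ truncated singular value decomposition of a matrix $X$. Then
\[
\|\Psi-X_s\|_F^2\le(1+\beta)\|\Psi-X\|_F^2-\tfrac12\|X-X_s\|_F^2+3\tau^2.
\]
\end{proposition}

\begin{proof}
Let $E=X-X_s$. Since $\ip{X}{E}=\|E\|_F^2$,
\[
\|\Psi-X_s\|_F^2=\|\Psi-X\|_F^2-\|E\|_F^2+2\ip{\Psi}{E}.
\]
Choose $\Psi_0$ of rank at most $k$ with $\|\Psi-\Psi_0\|_F\le\tau$. Then $2\ip{\Psi-\Psi_0}{E}\le\frac12\|E\|_F^2+2\tau^2$.

Put $d=\|X-\Psi_0\|_F$. By Eckart--Young, $\sum_{j>k}\sigma_j(X)^2\le d^2$. Hence $\|E\|_F\le d$, and, as $s\ge2k$, the operator norm of $E$ is at most $d\sqrt{2/s}$. Let $\Pi$ be the orthogonal projection onto the column space of $E$. Then $\Pi X=E$, so $\|\Pi\Psi_0\|_F\le2d$. Since $\Pi\Psi_0$ has rank at most $k$, its nuclear norm is at most $2d\sqrt k$. Using $\beta=12\sqrt{k/s}$, we obtain
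\[
2\ip{\Psi_0}{E}=2\ip{\Pi\Psi_0}{E}\le4\sqrt{2k/s}\,d^2\le\beta\big(\|\Psi-X\|_F^2+\tau^2\big).
\]
Adding the bounds proves the claim.
\end{proof}

\subsection{Complexity Analysis of Tensor Completion}

\begin{proposition}[Linear convergence]\label{prop:linear}
Suppose that $b=1$, that $\|Z-\psi\|_\circ\le\eta<1$, and that \eqref{eq:search} holds in every iteration. With $\tau=\tau_k^Q(\psi)$, the iterates satisfy
\[
\|\psi-f^t\|_Q^2\le(1-\beta\gamma)^t+\frac{4\tau^2}{\beta}+\frac{3\eta^2}{\beta\gamma}.
\]
\end{proposition}

\begin{proof}
Fix $t$, and write $h=\psi-f^t$, $h^+=\psi-f^{t+1}$, and $\sigma=\tau_s^Q(f^t)$. If $\alpha>0$, then $\ip{h}{a}_Q\ge\ip{g}{a}_Q-\eta=\alpha$. Since $\|a\|_Q\le1$, we have in all cases
\[
\|h-\alpha a\|_Q^2\le\|h\|_Q^2-\alpha^2.
\]
Proposition~\ref{prop:trunc}, applied to the weighted unfoldings in step (b), gives
\[
\|\psi-\bar f\|_Q^2\le(1+\beta)\|h\|_Q^2-\tfrac12\sigma^2+3\tau^2.
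\]
Clipping does not increase the distance to $\psi$. By convexity and $\gamma\le1/2$,
\begin{equation}\label{eq:descent}
\|h^+\|_Q^2\le(1+\beta\gamma)\|h\|_Q^2-\tfrac12(\alpha^2+\gamma\sigma^2)+3\gamma\tau^2.
\end{equation}

We next bound the gain $\alpha^2+\gamma\sigma^2$ from below. By \eqref{eq:search},
\[
\|h\|_\circ\le\|g\|_\circ+\eta\le\kappa(\alpha+2\eta).
\]
Also $\|h\|_{\max}\le2$ and $\tau_{s+k}^Q(h)\le\sigma+\tau$. Proposition~\ref{prop:inverse} with $m=s+k$ therefore yields
\[
\|h\|_Q^2\le16N\kappa^2(\alpha^2+5\eta^2)+2\cdot4^p(\sigma^2+\tau^2)=\frac{\alpha^2+\gamma\sigma^2+5\eta^2+\gamma\tau^2}{4\beta\gamma}.
\]
Substituting into \eqref{eq:descent} gives
\[
\|h^+\|_Q^2\le(1-\beta\gamma)\|h\|_Q^2+4\gamma\tau^2+3\eta^2.
\]
The claim follows by iterating, since $\|\psi-f^0\|_Q\le1$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model}, where $P$ is any product distribution. Let $k\ge1$ be an integer, $\delta\in(0,1/2)$, and $\ell=\log(3+n/\rho)$. Algorithm~1 makes at most
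\[
C_pK^2k^{p-1}\ell^{p+1}\log(Kk\ell/\delta)
\]
calls to a weak separation oracle of accuracy $K$. With probability at least $1-\delta$,
\[
\|\widehat\psi-\psi\|_P^2\le C_p\Big(\tau_k^P(\psi)^2+K^2b^2k^{p-1}\,\frac{\rho+\log(1/\delta)}{n}\Big).
\]
The first term is zero whenever $\psi$ has \textsc{cp} rank at most $k$.
\end{theorem}

\begin{proof}
By scaling, take $b=1$. We have $\rho/n\le\eta^2\le C_p(\rho+\log(1/\delta))/n$. If $\eta\ge1$, the zero estimate has error at most $1\le\eta^2$, so assume $\eta<1$. Then $t^*\le C_pK^2k^{p-1}\ell$, and Proposition~\ref{prop:search} gives the number of calls.

Condition on data satisfying Proposition~\ref{prop:noise}. In every iteration,
\[
\|Z-f^t\|_\circ\le\eta+\|\psi-f^t\|_Q\le3.
\]
Each iteration uses fresh random matrices. So \eqref{eq:search} holds in all iterations, except with probability $t^*\delta'=\delta/2$. Since $(1-\beta\gamma)^{t^*}\le\eta^2$, Proposition~\ref{prop:linear} gives
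\[
\|\widehat\psi-\psi\|_Q^2\le C_p\big(\tau_k^Q(\psi)^2+K^2k^{p-1}\eta^2\big).
\]
By \eqref{eq:change}, $\|\widehat\psi-\psi\|_P\le\|\widehat\psi-\psi\|_Q+2H$. Finally, $\|\sqrt Q\psi-\sqrt P\psi\|_F\le H$, and the Frobenius distance to the matrices of rank at most $k$ is $1$-Lipschitz. Hence $\tau_k^Q(\psi)\le\tau_k^P(\psi)+H$. The result follows from $H\le\eta/2$.
\end{proof}

\begin{remark}
Outside the oracle, the algorithm uses $O_p(\pi\rho)$ arithmetic operations per call and $p-1$ singular value decompositions per iteration. The objectives passed to the oracle are generally dense. The proof gives $C_p=2^{O(p^2)}$.
\end{remark}

\subsection{Arbitrary Sampling Distributions}

The product structure was used to work with singular values of unfoldings. It can be dropped if \eqref{eq:ip} is solved exactly. We cut the tensor into blocks small enough that a whole discretized rank-$k$ least squares problem on one block fits into a single instance of \eqref{eq:ip} of the original dimensions.

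\begin{theorem}\label{thm:any}
Assume \eqref{eq:model} with any distribution $P$, and let $r_1\ge\cdots\ge r_p$ and $n\ge\rho$. Suppose that $\psi$ is a sum of $k$ rank-1 tensors with entries bounded by $\mu$. Put $B=\lceil\log_2(2pn/\rho)\rceil$. There is an algorithm that, given $k$ and $\mu$, solves at most $C_p(r_1/r_2)(kB)^{2p}$ instances of \eqref{eq:ip} and returns $\widehat\psi$ with the following property. For every $\delta\in(0,1/2)$, with probability at least $1-\delta$,
\[
\|\widehat\psi-\psi\|_P^2\le C_p(k\mu+b)^2\,\frac{(kB)^{2p-1}\rho+\log(1/\delta)}{n}.
\]
For fixed $p$, the remaining work is polynomial in $n$, $k$, and $\pi$.
\end{theorem}

\begin{proof}
\emph{The estimator.} Put
\[
S=(kB)^2,\qquad d_i=\Big\lfloor\frac{\min(r_i,r_2)-1}{pS}\Big\rfloor,\qquad\bar d_i=\max(d_i,1).
\]
Then $d_1=d_2\ge\cdots\ge d_p$. Split $[r_i]$ into $n_i=\lceil r_i/\bar d_i\rceil$ intervals of length at most $\bar d_i$. Products of these intervals are the blocks. For $i\ge2$ we have $r_i\le2pS\bar d_i$, so $n_i\le2pS$. Also $n_1\bar d_1\le2r_1$, so $n_1\le4pSr_1/r_2$. Thus there are at most $2(r_1/r_2)(2pS)^p$ blocks.

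Call mode $i$ \emph{active} if $i=1$ or $d_i\ge1$. Let $\mathcal F$ be the class of tensors that on each block have the form
\[
f_x=\mu\sum_{l=1}^k\ \prod_{i\text{ active}}u^{(i)}_l(x_i),\qquad u^{(i)}_l(x_i)\in\{-1+j2^{1-B}:0\le j<2^B\},
\]
with separate parameters for each block. Counting bits gives
\[
\log_2|\mathcal F|\le pkB\bar d_1\prod_in_i\le C_p(kB)^{2p-1}\rho.
\]
On a block, the factors of $\psi$ in inactive modes are scalars, and can be absorbed into the first mode. Rounding the factors therefore gives $f^\circ\in\mathcal F$ with $\|f^\circ-\psi\|_{\max}\le k\mu p2^{1-B}\le k\mu\rho/n$. Let $\widehat\psi$ minimize the empirical squared loss over $\mathcal F$.

\emph{The error.} Put $R=k\mu+b$. For $f\in\mathcal F$, the variable $(y-f_x)^2-(y-\psi_x)^2$ has mean $\|f-\psi\|_P^2$. Its absolute value is at most $4R^2$, and its variance is at most $4R^2\|f-\psi\|_P^2$. Apply Bernstein's inequality with a union bound. With probability at least $1-\delta$, for every $f\in\mathcal F$ the empirical mean of this variable differs from its mean by at most
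\[
\tfrac12\|f-\psi\|_P^2+CR^2\log(2|\mathcal F|/\delta)/n,
\]
where $C$ is absolute. Comparing $\widehat\psi$ with $f^\circ$ gives
\[
\|\widehat\psi-\psi\|_P^2\le3\|f^\circ-\psi\|_P^2+4CR^2\log(2|\mathcal F|/\delta)/n,
\]
which implies the stated bound.

\emph{The computation.} The minimization separates over the blocks. If $d_1=0$, each block is one entry, and it suffices to round its sample mean to the nearest allowed value. Otherwise modes $1$ and $2$ are both active, and we reduce each block to one instance of \eqref{eq:ip}.

Each index in an active mode carries $kB$ bits, and its $k$ parameters are affine functions of those bits. Add a binary variable for each product of two distinct bits of the same index. Mode $i$ now has at most $Sd_i$ variables. After expanding the squares, the loss is affine in the variables of each mode separately.

To enforce the products, give every variable $z$ a copy $\bar z$ in a different mode. Copies from mode $1$ go to mode $2$, and all other copies go to mode $1$. Mode $1$ then holds at most $pSd_1$ variables, mode $2$ at most $2Sd_2$, and each other mode at most $Sd_i$. So mode $i$ holds at most $r_i-1$ variables.

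For a variable $w$ that should equal $zz'$, use the penalty
\[
z\bar z'-2z\bar w-2z'\bar w+3w.
\]
When the copies are correct, this is Rosenberg's penalty \cite{Rosenberg}: it is $0$ if $w=zz'$ and at least $1$ otherwise. Add these penalties with a weight exceeding the oscillation of the loss over all binary assignments. Then add the penalty $z+\bar z-2z\bar z$ for every copy, with a weight exceeding the oscillation of the preceding objective. Sums of absolute values of coefficients provide such weights. Every minimizer now has correct copies and products, and so solves the block problem.

The objective is still affine in each mode separately. After substituting $z=(1+\theta)/2$, it equals $\ip{c}{\theta_1\otimes\cdots\otimes\theta_p}$ for an explicit $c$, where one spare coordinate $\theta_i^0$ of each $\theta_i$ is fixed to $1$. Free the spare coordinates, and subtract $(1+\sum_x|c_x|)\prod_i\theta_i^0$. Every minimizer then has $\prod_i\theta_i^0=1$. Multiplying each $\theta_i$ by $\theta_i^0$ leaves the tensor unchanged and restores all spare coordinates to $1$. Up to the sign of the objective, this is an instance of \eqref{eq:ip}.
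\end{proof}

The hypothesis on $\psi$ follows from the regularity condition of \cite{CKDAC}. It also holds without that condition, for a larger number of terms; compare the decompositions in \cite{GPY,HZ}.

\begin{corollary}
Assume \eqref{eq:model} with any $P$ and $n\ge\rho$, and let $\psi$ have \textsc{cp} rank at most $k$. Then Theorem~\ref{thm:any} applies with $k^{p-1}$ terms and $\mu=b$. For fixed $k$, $p$, and $\delta$, the error is $O\big(b^2(\rho/n)\log^{2p-1}(2n/\rho)\big)$.
\end{corollary}

\begin{proof}
Among the rows of $\psi_{(1)}$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Thus $\psi$ is a sum of at most $k$ tensors $u\otimes\psi'$, where $\|u\|_{\max}\le1$ and $\psi'$ is a slice of $\psi$. Each slice has rank at most $k$ and entries bounded by $b$. Induction on the order completes the proof.
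\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the Rate}

The following is a standard application of Assouad's method \cite{Tsybakov}.

\begin{proposition}\label{prop:minimax}
Let $P$ be uniform and $k\le\min_{i<p}r_i$. For every estimator there is a model \eqref{eq:model} with $\tau_k^P(\psi)=0$ in which, with probability at least $1/32$,
\[
\|\widehat\psi-\psi\|_P^2\ge2^{-p-6}b^2\min\{1,\ k^{p-1}r_p/n\}.
\]
For $k=1$, the tensor $\psi$ can be taken to be rank-1.
\end{proposition}

\begin{proof}
Take $b=1$. Split each $[r_i]$ with $i<p$ into $k$ nearly equal intervals, and split $[r_p]$ into singletons. This gives $J=k^{p-1}r_p$ cells, each of probability at most $2^{p-1}/J$. Put $t=\frac14\min\{1,J/(2^{p-1}n)\}^{1/2}$. Let $\psi$ equal $\pm t$ on each cell, with independent uniform signs, and let $y\in\{-1,1\}$ have conditional mean $\psi_x$. The rank assertions hold by construction.

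Changing one sign changes the law of the sample by Kullback--Leibler divergence at most
\[
\frac{2^{p-1}n}{J}\,t\log\frac{1+t}{1-t}\le\frac{2^{p-1}n}{J}\,3t^2\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Any estimator therefore misses the sign of each entry with probability at least $1/4$, and so its expected error is at least $t^2/4$. We may clip the estimator to $[-t,t]$, which does not increase the error and bounds it by $4t^2$. The error is then at least $t^2/8$ with probability at least $1/32$. The same must hold for some fixed choice of signs.
\end{proof}

If $r_p$ is the largest dimension, then $r_p\ge\rho/p$. In that case Proposition~\ref{prop:minimax} matches Theorem~\ref{thm:main}, for fixed $p$, $K$, and $\delta$, simultaneously in $n$, $\rho$, and $k$. The modes can be relabeled freely for the class of tensors of fixed \textsc{cp} rank, so the minimax rate for that class is $b^2\min\{1,\rho/n\}$.

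\subsection{Suboptimality of Gauge-Constrained Least Squares}

\begin{proposition}\label{prop:slow}
Let $\psi$ be the indicator of $A_1\times\cdots\times A_p$, where each $A_i$ is a nonempty proper subset of $[r_i]$. Let $P$ be uniform, and let $y-\psi_x$ be a uniform sign independent of $x$. If $\widehat\psi$ solves \eqref{eq:ls} with any data-dependent $\lambda\ge0$, then
\[
\liminf_{n\to\infty}\ n\,\E\|\widehat\psi-\psi\|_P^2\ge\prod_{i=1}^p(r_i-|A_i|).
\]
\end{proposition}

\begin{proof}
Let $E=\prod_i([r_i]\setminus A_i)$. Let $\theta_i$ vanish on $A_i$ and have entries $\pm1$ elsewhere, and put $\varphi=\bigotimes_i\theta_i$. Such tensors $\varphi$ span the tensors supported on $E$. Average $\bigotimes_i(\mathbf 1_{A_i}+\epsilon_i\theta_i)$ over all sign vectors $\epsilon$ with $\prod_i\epsilon_i=1$. The mixed terms cancel, and the average is $\psi+\varphi$. Hence $\|\psi\pm\varphi\|_\pm\le1$. Since $\|\cdot\|_\pm\ge\|\cdot\|_{\max}$, it follows that $\|\psi\|_\pm=1$.

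The norm $\|\cdot\|_\pm$ is a maximum of finitely many linear functionals. A functional that attains this maximum at $\psi$ is at most $1$ at both $\psi+\varphi$ and $\psi-\varphi$. It therefore vanishes on every tensor supported on $E$. By finiteness, there is $c>0$ such that only these functionals can attain the maximum on the open ball $\{f:\|f-\psi\|_P<c\}$.

If $\widehat\psi$ lies in this ball, small changes to its entries in $E$ preserve its norm. Optimality in \eqref{eq:ls} then forces $\widehat\psi_x$ to equal the sample mean $\bar y_x$ at every observed $x\in E$. Setting $\bar y_x=0$ at unobserved positions, we obtain in all cases
\[
n\|\widehat\psi-\psi\|_P^2\ge\min\Big\{nc^2,\ \frac n\pi\sum_{x\in E}\bar y_x^2\Big\}.
\]
By the central limit theorem, the right side converges in distribution to a chi-squared variable with $|E|$ degrees of freedom. Fatou's lemma completes the proof.
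\end{proof}

For $|A_i|\le r_i/2$, the lower bound is at least $2^{-p}\pi$. Thus no bound of the form $C_p\rho/n$ holds for \eqref{eq:ls}, even on rank-1 tensors, which always satisfy the regularity condition.

\section{Conclusion}

Weak separation over rank-1 sign tensors suffices to complete every bounded tensor of fixed rank and order at the minimax rate under product sampling. The number of calls depends on $n$ and the dimensions only through $\log(3+n/\rho)$. With exact calls, the same rate holds under every sampling distribution, up to logarithmic factors.

The oracle remains \textsc{np}-hard, and we have not evaluated the algorithms numerically. Our constants grow rapidly with $p$, whereas the constant in \eqref{eq:old} is absolute, so \eqref{eq:old} can be the better bound at large order. For growing \textsc{cp} rank and $p\ge3$, a factor $k^{p-2}$ still separates \eqref{eq:new} from the parameter count $k\rho/n$. Proposition~\ref{prop:minimax} shows that removing this factor requires more structure than the ranks of $p-1$ unfoldings.

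\begin{thebibliography}{99}

\bibitem{BM} Barak, B., Moitra, A.: Noisy tensor completion via the sum-of-squares hierarchy. In: Conference on Learning Theory (2016)

\bibitem{BPTW} Braun, G., Pokutta, S., Tu, D., Wright, S.: Blended conditional gradients. In: International Conference on Machine Learning (2019)

\bibitem{BCA} Bugg, C., Chen, C., Aswani, A.: Nonnegative tensor completion via integer optimization. Advances in Neural Information Processing Systems \textbf{35} (2022)

\bibitem{CLPC} Cai, C., Li, G., Poor, H.V., Chen, Y.: Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436 (2019)

\bibitem{CKDAC} Chen, X., Kudva, S., Dai, Y., Aswani, A., Chen, C.: Tensor completion via integer optimization. arXiv:2402.05141 (2024)

\bibitem{CMP} Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. arXiv:1604.05448 (2016)

\bibitem{FR} Foster, D.J., Risteski, A.: Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. arXiv:1905.13283 (2019)

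\bibitem{FK} Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica \textbf{19} (1999)

\bibitem{FKV} Frieze, A., Kannan, R., Vempala, S.: Fast Monte-Carlo algorithms for finding low-rank approximations. Journal of the ACM \textbf{51} (2004)

\bibitem{GPY} Ghadermarzy, N., Plan, Y., Y{\i}lmaz, \"O.: Near-optimal sample complexity for convex tensor completion. arXiv:1711.04965 (2017)

\bibitem{HLRZ} Harris, K.D., L\'opez, O., Read, A., Zhu, Y.: Spectral gap-based deterministic tensor completion. arXiv:2306.06262 (2023)

\bibitem{HZ} Harris, K.D., Zhu, Y.: Deterministic tensor completion with hypergraph expanders. arXiv:1910.10692 (2019)

\bibitem{JTK} Jain, P., Tewari, A., Kar, P.: On iterative hard thresholding methods for high-dimensional M-estimation. Advances in Neural Information Processing Systems \textbf{27} (2014)

\bibitem{JS} Johnson, W.B., Schechtman, G.: Sums of independent random variables in rearrangement invariant function spaces. Annals of Probability \textbf{17} (1989)

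\bibitem{Kashin} Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. \textbf{41} (1977)

\bibitem{KLT} Koltchinskii, V., Lounici, K., Tsybakov, A.B.: Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Annals of Statistics \textbf{39} (2011)

\bibitem{Rosenberg} Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle \textbf{17} (1975)

\bibitem{SL} Shen, J., Li, P.: A tight bound of hard thresholding. Journal of Machine Learning Research \textbf{18} (2018)

\bibitem{TTV} Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: IEEE Conference on Computational Complexity (2009)

\bibitem{Tsybakov} Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)

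\bibitem{XYZ} Xia, D., Yuan, M., Zhang, C.H.: Statistically optimal and computationally efficient low rank tensor completion from noisy entries. arXiv:1711.04934 (2017)

\bibitem{YMS} Yang, Y., Mehrkanoon, S., Suykens, J.A.K.: Higher order matching pursuit for low rank tensor learning. arXiv:1503.02216 (2015)

\bibitem{YZ} Yuan, M., Zhang, C.H.: Incoherent tensor norms and their applications in higher order tensor completion. arXiv:1606.03504 (2016)

\bibitem{ZZ} Zhou, Z., Zhu, Y.: Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520 (2026)

\end{thebibliography}

\end{document}
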